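# The Price of Privacy in Federated Low Rank Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated low rank matrix completion (LRMC), each node holds a partly observed column of a rank-$r$ matrix, and a center must find the common column span. Existing solutions are called private because the nodes send gradients in place of entries. We determine how much the center must learn about the columns under *any* interactive protocol. For Gaussian factors, $T$ rounds and accuracy $\epsilon\to0$, the least possible leakage from the most exposed columns is of order
$$(r-1)\Big(\frac{\log(1/\epsilon)}{T}+\frac12\log\log\frac1\epsilon\Big)\ \text{nats},$$
and the constant is exact whenever one term dominates. Two conclusions follow. (a) Near-optimal privacy needs nearly $\log(1/\epsilon)$ rounds, although one round suffices without privacy. (b) No protocol combines arbitrarily high accuracy with bounded leakage. The lower bounds allow unlimited message length and computation. The matching protocol is efficient and needs no sample splitting.

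## I. Introduction

This work finds the optimal tradeoff between accuracy, rounds of communication and privacy in federated LRMC. Abbasi and Vaswani [1] ask for a solution that communicates little and does not let the center recover any column of the matrix. Their algorithm, AltGDmin, converges linearly, and they compare it with a list of other algorithms. Two questions remain. Can any algorithm have the privacy they ask for? Are $\log(1/\epsilon)$ rounds a feature of gradient methods, or are they the price of privacy? We answer both, with exact leading constants.

### A. Problem Setup and Notation

The unknown matrix is $X^\star=U^\star B^\star\in\mathbb R^{n\times q}$. Each entry is observed independently with probability $p$. The observed set is $\Omega$, and $\Omega_k$ is its part in column $k$.

*1) Notation.* The columns of $X^\star$ and $B^\star$ are $x_k^\star$ and $b_k^\star$. The *direction* of column $k$ is $b_k^\star/\|b_k^\star\|$. We write $\nu$ for the uniform probability measure on the unit sphere of $\mathbb R^r$, or on a product of such spheres. The matrix $M_\Omega$ agrees with $M$ on $\Omega$ and is zero elsewhere. If $P_1,P_2$ project onto the spans of $U_1,U_2$, then $\mathrm{SD}_F(U_1,U_2)=\|(I-P_1)P_2\|_F$. Logarithms are natural. The letters $c,C$ are positive absolute constants that may change from line to line.

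*2) Assumption.*

**Assumption 1.1.** The entries of $U^\star\in\mathbb R^{n\times r}$ and $B^\star\in\mathbb R^{r\times q}$ are independent standard Gaussians. Also $r\ge2$, $n\le q$, $np\ge C(r+\log q)$ and $\epsilon\le e^{-10}$.

*3) Federation.* The columns are split equally among $\gamma$ nodes. Our main case is $\gamma=q$, with one user per node. In each round the center broadcasts a message, and then all nodes reply with finite bit strings of any length. Every party has its own independent coins. The transcript $\Pi$ consists of all messages and the center's coins. A protocol is *$\epsilon$-accurate* if the center outputs a rank-$r$ matrix $\hat U\in\mathbb R^{n\times r}$ with $\mathrm{SD}_F(\hat U,U^\star)\le\epsilon$ with probability at least $0.99$.

**Definition 1.2.** An *attack at level $L\ge0$* maps $(\Pi,U^\star,\Omega)$ to one set $C_\ell$ for each node, with $\nu(C_\ell)\le e^{-L}$. It *exposes* node $\ell$ if the tuple of that node's column directions lies in $C_\ell$. A protocol is *$(L,\eta)$-private* if every such attack exposes an expected fraction at most $\eta$ of the nodes.

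We call $L$ the leakage. For $\gamma=q$, the set $C_\ell$ has the size of a spherical cap of radius about $e^{-L/(r-1)}$. Taking $\eta=0.01/q$ requires that, with probability $0.99$, no column is located this precisely. Only directions count, because a node can hide its norm by rescaling.

The attacker is given $U^\star$ because the shared factor is not the secret. Charging only for what is revealed beyond the exact answer is the usual convention for private approximation [13].

### B. Related Work

| Protocol | Rounds | Leakage divided by $r-1$ |
|---|---|---|
| Send the observed entries | $1$ | at least $\log(1/\epsilon)$ |
| AltGDmin [1] | $O(\log(1/\epsilon))$ | at least $\log(1/\epsilon)$ |
| Masked completion (proposed) | $T$ | at most $\frac1T\log(1/\epsilon)+\frac12\log\log(1/\epsilon)$ |
| Every protocol (this work) | $T$ | at least $\max\{\frac1T\log(1/\epsilon),\ \frac12\log\log(1/\epsilon)\}$ |

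*Table I. Main terms for $\gamma=q$ and $\epsilon\to0$. The additive terms are given in Sec. II.*

Guarantees for iterative LRMC go back to [22], and they now reach a sample size nearly linear in $nr$ [15]. Federated methods keep $B$ at the nodes and share updates of $U$ [1]–[3].

Particular update rules are known to leak. Chai et al. [4] recover a user's ratings from two gradients, and Wang et al. [5] attack federated subspace iteration. A similar observation applies to AltGDmin with $\gamma=q$. The gradient of node $k$ has rank one, and its rows are multiples of the current estimate of $b_k^\star$. The center therefore reads off the direction of each column as accurately as the node does. Such attacks do not limit what a better protocol could achieve.

Differentially private completion [6], [7] uses a trusted aggregator and has an error that depends on the privacy level. Encryption [4] and secure aggregation [8] use keys that the center cannot break. Our model, like that of [1], has neither resource.

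The closest earlier work studies privacy in communication complexity. Kushilevitz [9] characterized the two-party functions that can be computed with no leakage, and Bar-Yehuda et al. [10] quantified the leakage needed for others. Feigenbaum et al. [11] introduced the privacy-approximation ratio, of which $e^L$ is a per-node, continuous analogue. Ada et al. [12] proved tradeoffs between this ratio and communication for auctions. These results concern discrete two-party functions. Noiseless regression also has lower bounds that grow with the precision when memory is limited [14]. We know of no earlier precision-dependent leakage bound that covers all protocols for LRMC or linear regression.

### C. Contributions and Novelty

Our main result, Theorem 2.1, consists of two lower bounds. The first says that the contraction factor per round limits the privacy of the columns. It holds for any number of nodes, provided each node has fewer than $r$ entries in a typical row. The second says that some leakage is paid at every scale of accuracy, however slowly the protocol proceeds. Theorem 2.2 gives a protocol that attains both bounds for $\gamma=q$.

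*1) Proof Novelty.* A protocol may reveal digits in any order, send hashes, or use one node's answers to hide another's. Fisher information does not measure the leakage of such messages. We show that low leakage forces a protocol to learn $U^\star$ from coarse scales to fine ones. We then use a reflection symmetry to charge it at each scale.

### D. Organization

Sec. II gives the protocol and the theorems. Sec. III discusses them and outlines the proofs. Sec. IV proves the lower bounds from four lemmas, which are proved in Sec. V. Sec. VI proves the upper bound, and Sec. VII concludes.

## II. Masked Completion Algorithm and Guarantees

### A. Masked Completion Algorithm

A node can add any vector from the span of $U^\star$ to its column without changing the answer. It does not know this span, so it uses the current estimate. A second, smaller mask covers the error of that estimate.

Set $R=C\sqrt{r+\log q}$ and $R_1=C\sqrt{r+\log(qT)}$. Set $\epsilon_t=\epsilon^{t/T}$, $\delta=c\,\epsilon^{1/T}/R_1$ and $w_t=4\delta R_1\epsilon_{t-1}$. For matrices of sizes $n\times r$, $r\times q$ and $n\times q$ we use the norms
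$$|U|=\frac{\|U\|_F}{\sqrt n},\qquad |B|=\frac{\|B\|_F}{\sqrt q},\qquad |X|=\frac{\|X\|_F}{\sqrt{nq}},\qquad |X|_\Omega=\frac{\|X_\Omega\|_F}{\sqrt{pnq}}.$$
Let $\mathcal K$ be the convex set of pairs $(U,B)$ in which all rows of $U$ and all columns of $B$ have norm at most $2R$.

**Algorithm 1 (Masked completion).** Set $\hat U_0=0$. For $t=1,\dots,T$:

1. The center broadcasts $\hat U_{t-1}$.
2. Node $k$ draws standard Gaussian vectors $g_{k,t}\in\mathbb R^r$ and $h_{k,t}\in\mathbb R^n$. It sends the entries in $\Omega_k$ of
$$x_k^\star+\delta\hat U_{t-1}g_{k,t}+\delta\epsilon_{t-1}h_{k,t},$$
rounded to multiples of $\delta\epsilon_{t-1}/q$. These entries form a matrix $Y_t$ supported on $\Omega$.
3. If $t=1$, the center computes the best rank-$r$ approximation $X_0$ of $Y_1/p$. It writes $X_0=UB$ with $U^\top U=nI$, and projects this pair onto $\mathcal K$ to get $(U_0,B_0)$.
4. Starting from $(U_0,B_0)$, the center repeats the following damped Gauss–Newton step $\lceil\log_2(1/w_t)\rceil$ times:
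$$(U,B)\leftarrow\operatorname*{argmin}_{(\check U,\check B)\in\mathcal K}\ |Y_t-\check UB-U\check B+UB|_\Omega^2+\tfrac1{400}\big(|\check U-U|^2+|\check B-B|^2\big).$$
5. The center takes $\hat U_t$ to be a basis of the span of $U$ with $\hat U_t^\top\hat U_t=nI$.

### B. Guarantees

**Theorem 2.1 (Lower bounds).** Let Assumption 1.1 hold. Consider any $\epsilon$-accurate, $(L,\eta)$-private protocol with $T$ rounds. If $\gamma=q$ and $\eta\le c/(pq)$, then
$$L\ \ge\ \frac{r-1}{T}\log\frac1\epsilon-Cr\log(pqT),\tag{1}$$
$$L\ \ge\ \frac{r-1}{2}\log\log\frac1\epsilon-Cr\log\Big(pq\log\log\frac1\epsilon\Big).\tag{2}$$
For general $\gamma$, let $s<r$ be such that, with probability at least $0.95$, no node observes more than $s$ entries of a given row. If $\eta\le c/\gamma$, then (1) holds with $r-s$ in place of $r-1$.

**Theorem 2.2 (Upper bound).** Let Assumption 1.1 hold with $\gamma=q$ and $np\ge C(r+\log q)^2\log q$. Let $q^{-9}\le\eta\le1$ and $T\le\log(1/\epsilon)$. Then Algorithm 1 is $\epsilon$-accurate and $(L,\eta)$-private with
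$$L=(r-1)\Big(\frac1T\log\frac1\epsilon+\frac12\log T\Big)+Cr\log\frac{np\log(2T)}{\eta}.\tag{3}$$

Let $L^\star(T,\epsilon)$ be the infimum of the leakage over all $\epsilon$-accurate protocols with at most $T$ rounds.

**Corollary 2.3.** Fix $n,q,r,p$ as in Theorem 2.2, and fix $\eta\in[q^{-9},c/(pq)]$. Let $\epsilon\to0$, let $T$ depend on $\epsilon$, and put $T_0=\log(1/\epsilon)/\log\log(1/\epsilon)$. Then
$$L^\star(T,\epsilon)\sim\begin{cases}\dfrac{r-1}{T}\log\dfrac1\epsilon&\text{if }T/T_0\to0,\\[2mm]\dfrac{r-1}{2}\log\log\dfrac1\epsilon&\text{if }T/T_0\to\infty.\end{cases}$$
For small $\epsilon$ and every $T$, $L^\star$ is within an absolute constant factor of the sum of these two expressions.

*Proof.* For the upper bounds, use (3) with $\min(T,\lfloor\log(1/\epsilon)\rfloor)$ rounds. For the lower bounds, use (1) when $T\le cT_0$ and (2) otherwise. ∎

## III. Discussion and Proof Main Ideas

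### A. Discussion

*Rounds.* Take the parameters of Corollary 2.3, with no limit in $\epsilon$, and allow leakage $L\ge Cr\log(\eta^{-1}\log(1/\epsilon))$. By (1) and (3), the optimal number of rounds is
$$\Theta\Big(1+\frac{r\log(1/\epsilon)}{L}\Big).$$
So geometric convergence is the best possible for a private method. A method that needs only $O(\log\log(1/\epsilon))$ rounds, as a Newton method might, must leak order $r\log(1/\epsilon)/\log\log(1/\epsilon)$ nats as $\epsilon\to0$.

*Node size.* If $r\ge C\log\gamma$ and $pq/\gamma\le r/4$, a Chernoff bound allows $s=\lfloor r/2\rfloor$ in Theorem 2.1. If instead $p\min(n,q/\gamma)\ge C(r+\log q)\log^2q$, then with high probability one node can complete its own block by nuclear norm minimization [16]. It can then send the rounded projector onto the span, which reveals nothing beyond $U^\star$. Up to logarithmic factors, privacy therefore costs rounds exactly when no node can solve the problem alone. The complexity discussion in [1] takes $\gamma$ constant, which for Gaussian factors is essentially the second case.

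*Other problems.* When $p=1$, a node knows its whole column and can simulate any measurement of it. So Theorem 2.1, with $p=1$, also covers federated PCA and low rank column-wise sensing and phase retrieval [2]. Claim 4.5 is the corresponding result for federated linear regression.

*Scope.* The attacks are not claimed to be efficient, and their sets need not be caps. Because of its additive term, (2) is informative only at very high accuracy.

### B. Proof Outline of Theorem 2.1

Revealing all rows of $U^\star$ but one leaves a regression problem. Node $\ell$ holds $(b_\ell,b_\ell^\top u)$, and the center wants $u$. As a function of $u$, the likelihood of a node's messages is an average over $b$ of functions of $b^\top u$. Low leakage means that many $b$ contribute to this average, which makes it smooth. Hence one round refines the resolution by a factor of at most about $e^{L/(r-1)}$. This gives (1).

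For (2), let $u$ move on a small circle. The value $b^\top u$ is unchanged by a reflection of the circle that depends on $b$. If a message says little about $b$, its likelihood is nearly invariant under all plausible reflections. Their axes differ by angles of at least about $e^{-L/(r-1)}$, and together they mix the circle. So learning anything about $u$ at this scale costs about $e^{-2L/(r-1)}$ nats about $b$. There are nearly $\log(1/\epsilon)$ scales to pay for.

Several ingredients are borrowed:

- exchanging one node's input uses the rectangle property, as in [17];
- Lemma 4.1 rests on the smoothing property of Radon transforms [18];
- splitting bits into weak signals follows [19];
- the count of large Fourier coefficients in Lemma 4.3 is an argument of Halász [20];
- Lemma 4.4 uses Kaufman's averaging over projections [21].

In the upper bound, geometrically decaying noise and noise confined to a subspace have precedents in private consensus [23], [24].

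## IV. Proving Theorem 2.1

### A. Definitions and Expressions

Put $v=e^{-L}$. In the *row problem*, $u\sim N(0,I_r)$ and there are $d$ nodes. Node $\ell$ has input $Z_\ell=(B_\ell,B_\ell^\top u)$. Here $B_\ell$ has between $1$ and $s$ columns, and all these columns are independent uniform unit vectors. If $s=1$ we write $b_\ell$. The center is deterministic and outputs $\hat u$.

An attack maps $(u,\Pi)$ to sets $C_\ell$ of measure at most $v$. It *succeeds* if $B_\ell\in C_\ell$ for some $\ell$. Randomized attacks do no better than deterministic ones.

Let $\Pi_t$ be the transcript up to time $t$. Given the inputs, its probability is $\prod_\ell f_{\ell,t}(Z_\ell)$, where $f_{\ell,t}$ is the product of the conditional probabilities of node $\ell$'s messages. We suppress the dependence on $\Pi_t$ and define
$$G_{\ell,t}(u)=\int f_{\ell,t}(B,B^\top u)\,d\nu(B).$$
If each node's input is generated from its own vector $u_\ell$, then $\Pi_t$ has probability $\prod_\ell G_{\ell,t}(u_\ell)$. Given $(u,\Pi_t)$, the $B_\ell$ are independent, with densities $f_{\ell,t}(B,B^\top u)/G_{\ell,t}(u)$.

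For an $r\times2$ matrix $V$ with orthonormal columns, let $\beta(b)$ be the polar angle of $V^\top b$. Let $\theta^b=2\beta(b)-\theta$ be the reflection of the angle $\theta$. Integrals over $\theta$ use the uniform probability measure. For a probability measure $\lambda$ on the sphere, set
$$\hat\lambda(k)=\int e^{2\mathrm ik\beta(b)}\,d\lambda(b),\qquad \mathcal D_V(\lambda)=\sum_{k\in\mathbb Z}|\hat\lambda(k)|^2.$$

### B. Lemmas for Proving Theorem 2.1

**Lemma 4.1 (One message).** Let $B$ have at most $s<r$ independent uniform unit columns, and let $g\sim N(0,I_r)$ be independent of $B$. Let $o$ be a discrete message with $\Pr(o\mid B,g)=f_o(B,B^\top g)$. For $A\ge1$ define
$$G_o(g)=\int f_o(B,B^\top g)\,d\nu,\qquad w=\int\Big(\frac{f_o(B,B^\top g)}{G_o(g)}-A\Big)_+d\nu.$$
Let $0<\xi<1$ and $K=\sqrt{2r}\,(2^rA\xi^{-5})^{1/(r-s)}$. Then, for every $x\in\mathbb R^r$,
$$\mathbb E\Big(1-w-\frac{G_o(g+x)}{G_o(g)}\Big)_+\le5\xi+CK\|x\|.$$

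**Lemma 4.2 (Fine scales).** Let $0\le F\le1$ and $X(g)=\int F(b,b^\top g)\,d\nu(b)$. Let $g=\sqrt{1-\rho^2}\,g'+\rho g''$, where $g',g''$ are independent standard Gaussian vectors. Then $\mathbb E\big(X(g)-\mathbb E[X(g)\mid g']\big)^2\le\rho$.

**Lemma 4.3 (One scale).** Fix $V$ and $d\ge10$. For $\ell\le d$ and $0\le t\le t_*$, let $F_{\ell,t}(b,\theta)$ be bounded positive random functions that are deterministic at $t=0$. Put $M_{\ell,t}(\theta)=\int F_{\ell,t}(b,\theta)\,d\nu(b)$. Assume that the $F_{\ell,t}(b,\theta)$ are martingales in $t$ for a common filtration, and that
$$F_{\ell,t}(b,\theta^b)=F_{\ell,t}(b,\theta),\qquad\int M_{\ell,t}\,d\theta=1,\qquad\Big|\frac{M_{\ell,t+1}}{M_{\ell,t}}-1\Big|\le\frac1{10d}.$$
Let $\phi_\ell\ge0$ be fixed functions with $\int\phi_\ell\,d\nu\ge1/2$. Assume that the probability measures $\lambda_\ell\propto\phi_\ell\,d\nu$ satisfy $\mathcal D_V(\lambda_\ell)\le D$.

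Let $\tau(\theta)$ be the first $t$ with $\max_\ell|M_{\ell,t}(\theta)-1|>1/d$, or $\infty$ if there is none. Let
$$J_{\ell,t}(b,\theta)=\mathbf 1\{\tau(\theta)>0,\ \phi_\ell(b)>0\}\Big(\sqrt{F_\ell(b,\theta)}-\sqrt{\phi_\ell(b)M_\ell(\theta)}\Big)^2,$$
with $F_\ell,M_\ell$ evaluated at time $t\wedge\tau(\theta)$. Put
$$\Lambda=\sum_\ell\mathbb E\iint J_{\ell,t_*}\,d\nu\,d\theta,\qquad\Delta=\sum_\ell\int|M_{\ell,0}-1|\,d\theta.$$
Then
$$\int\Pr(\tau(\theta)<\infty)\,d\theta\le Cd^5D^2(\Lambda+\Delta).$$

**Lemma 4.4 (Random plane).** If $\lambda$ has density at most $2/v$ with respect to $\nu$, and $V$ is uniformly random, then $\mathbb E\,\mathcal D_V(\lambda)\le Cr\,v^{-1/(r-1)}$.

### C. Proof of Theorem 2.1

The theorem follows from the next claim, which is proved in Secs. IV-D and IV-E.

**Claim 4.5.** In the row problem, suppose that $\Pr(\|\hat u-u\|\le\epsilon)\ge0.9$ and that no attack succeeds with probability above $0.01$.

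(a) If there are $T$ rounds, then $(r-s)\log(1/\epsilon)\le T\big(L+Cr\log(rdT)\big)$.

(b) If $s=1$ and $d\ge10$, then $\log(1/\epsilon)\le\big(rd(L+2)\big)^Ce^{2L/(r-1)}$.

Let $P$ project onto the span of $\hat U$, and let $u_j$ be row $j$ of $U^\star$. Define $\hat u_j=\sum_{i\ne j}P_{ji}u_i/(1-P_{jj})$. Then $(1-P_{jj})(u_j-\hat u_j)$ is row $j$ of $(I-P)U^\star$. With probability at least $0.98$, this matrix has Frobenius norm at most $2\epsilon\sqrt n$. At most $2r$ rows have $P_{jj}>1/2$. So for a uniformly random $j$, we have $\|\hat u_j-u_j\|\le C\epsilon$ with probability at least $0.97$.

Condition on $j$, on $\Omega$, on the other rows of $U^\star$ and on the center's coins. Condition also on the columns and coins of the nodes that have no entry in row $j$. What remains is a row problem with $u=u_j$. A node's column norms, and its columns that miss row $j$, act as private coins.

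By Markov's inequality, the conditional accuracy is at least $0.9$ with probability at least $0.7$. With probability at least $0.6$, we also have $d\le2pq$, at most $s$ entries at each node, and $d\ge10$ if $\gamma=q$.

Suppose that a bound in the theorem fails, with $C$ large. Since $r\le pq$, the corresponding conclusion of Claim 4.5, with $C\epsilon$ in place of $\epsilon$, then fails too. For (2) this uses $L\le r\log\log(1/\epsilon)$. Hence some attack exposes a node that meets row $j$ with conditional probability above $0.01$.

Given $(\Pi,U^\star,\Omega)$, the columns and coins of different nodes are independent. Consider the attack that picks, for each node, a set of measure $v$ with the largest posterior probability. It does at least as well as each attack above, for all $j$ at once. So it exposes a node that meets a random row with probability at least $0.006$.

This contradicts $\eta\le c/\gamma$. If $\gamma=q$, then with probability $0.999$ every column meets at most $2np$ rows. The expected number of exposed columns is therefore at least $0.005/(2p)$, which contradicts $\eta\le c/(pq)$. ∎

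### D. Proof of Claim 4.5(a)

Take $A=T/v$ and $\xi=c/(d^2T)$. Take $K$ from Lemma 4.1 and put $\rho=\xi/(K\sqrt r)$. For $0\le t\le T$ let $u_t=u+\rho^th_t$, with independent standard Gaussian vectors $h_t$. Let $w_{\ell,t}=\int(f_{\ell,t}(B,B^\top u)/G_{\ell,t}(u)-A)_+\,d\nu$. Define the events
$$\mathcal V_t=\Big\{\sum_\ell w_{\ell,t}\le\tfrac14\Big\},\qquad\mathcal S_t=\Big\{G_{\ell,t}(u_t)\ge\big(1-w_{\ell,t}-\tfrac1{4d}\big)G_{\ell,t}(u)\ \text{for all }\ell\Big\}.$$
Both hold at $t=0$. On $\mathcal V_t\cap\mathcal S_t$, every set $I$ of nodes satisfies
$$\prod_{\ell\in I}G_{\ell,t}(u)\le2\prod_{\ell\in I}G_{\ell,t}(u_t).\tag{4}$$

The sets $C_\ell=\bigcup_{t\ge1}\{B:f_{\ell,t}(B,B^\top u)>AG_{\ell,t}(u)\}$ have measure at most $v$. At the first failure of $\mathcal V_t$, this attack succeeds with conditional probability at least $1-e^{-1/4}>1/5$. So all the $\mathcal V_t$ hold with probability at least $0.95$.

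Fix $\ell$ and $t\ge1$. Let $o$ consist of $\Pi_{t-1}$ and node $\ell$'s message in round $t$. Consider the hybrid law in which node $\ell$ gets its input from $u$ and the other nodes get theirs from $u_{t-1}$. By (4), on $\mathcal V_{t-1}\cap\mathcal S_{t-1}$ the true law of $(u,u_{t-1},u_t,o)$ is at most twice the hybrid law.

Under the hybrid law, given $u_{t-1}$, the variable $o$ is a single randomized function of $Z_\ell$. Its likelihood is $f_{\ell,t}$ times a factor that does not depend on $Z_\ell$. Also $u=\mathbb E[u\mid u_{t-1}]+\sigma g$, where $g$ is standard Gaussian and $\sigma\ge\rho^{t-1}/\sqrt2$. Apply Lemma 4.1 with the independent shift $x=\rho^th_t/\sigma$. Markov's inequality and a sum over $\ell$ give
$$\Pr(\mathcal V_{t-1}\cap\mathcal S_{t-1}\cap\mathcal S_t^c)\le8d^2\big(5\xi+CK\rho\sqrt r\big)\le0.01/T.$$

Thus (4) holds at $t=T$ with probability at least $0.94$. If all inputs came from $u_T$, then $\hat u$ would be independent of $u$ given $u_T$. It would then be $\epsilon$-accurate with probability at most $2\epsilon/\rho^T$. Hence $0.9\le0.06+4\epsilon/\rho^T$. Finally, $(r-s)\log(1/\rho)\le L+Cr\log(rdT)$. ∎

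### E. Proof of Claim 4.5(b)

Choose large absolute constants $C_1$ and then $C_2$, and set
$$D=C_1rd\,v^{-1/(r-1)},\qquad N=\lceil C_2d^6D^2(L+1)\rceil.$$
With $\Gamma=N^{Cd}$ from Step 2 below, set
$$A=\Gamma N^{11}/v,\qquad A'=2AN^6,\qquad\chi=N^{-7}/A',\qquad\sqrt\rho=1/(\Gamma N^{18}A'^2).$$
Then $\log(1/\rho)\le C(L+d\log N)$, so it suffices to prove $\epsilon>\rho^N$. We assume $\epsilon\le\rho^N$ and derive a contradiction.

**Step 1: Weak signals.** Let the nodes send their bits one at a time. Stop after a fixed number of bits, padding if necessary, and take this number so large that the outcome changes with probability at most $10^{-3}$.

Now replace each bit by many copies, each flipped independently with probability $\frac12-\frac1{50d}$, and decode by majority. Outside a further probability $10^{-3}$, the new transcript is a randomized function of the old one.

The new protocol has a fixed number $t_*$ of steps. Given the speaker's input and the past, each bit has probability within $\frac1{50d}$ of $\frac12$. The accuracy is at least $0.89$, and attacks succeed with probability at most $0.02$.

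**Step 2: Scales.** Let $g_1,g_2,\dots$ be independent standard Gaussian vectors, and write
$$m_i=\sqrt{1-\rho^2}\sum_{j\le i}\rho^{j-1}g_j,\qquad u=m_\infty.$$
Let $V_1,V_2,\dots$ be independent uniform orthonormal $r\times2$ frames. Let $\theta_i$ be the polar angle of $V_i^\top g_i$. Let $\mathcal G_i$ be generated by $(g_j,V_j)_{j\le i}$. Let $\mathcal G_{i-1/2}$ be generated by $\mathcal G_{i-1}$, $V_i$, $\|V_i^\top g_i\|$ and $g_i-V_iV_i^\top g_i$. It lacks only $\theta_i$, which is uniform and independent of it.

For $\alpha\in\{0,\frac12,1,\dots,\infty\}$, define a law $P_\alpha$ as follows. Draw $\mathcal G_\infty$. Draw independent copies $u_\ell$ from the conditional law of $u$ given $\mathcal G_\alpha$. Give node $\ell$ the input $(b_\ell,b_\ell^\top u_\ell)$. The true law is $P_\infty$.

We claim that for any protocol, even one whose rules depend on $\mathcal G_\infty$, and any event $E$ determined by $(\mathcal G_\infty,\Pi)$,
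$$P_{i-1/2}(E)\le N^{-4}+\Gamma P_{i-1}(E).\tag{5}$$
It suffices to compare the laws of the inputs. Let $y=b_\ell^\top(u_\ell-m_{i-1})/\rho^{i-1}$, and condition on $(\mathcal G_\infty,b_\ell)$. Under $P_{i-1}$, $y$ has the standard normal density $\varphi$. Under $P_{i-1/2}$, its density $\tilde\varphi$ is a Gaussian convolved with a shifted arcsine law of half-width $a=\sqrt{1-\rho^2}\,\|V_i^\top g_i\|\|V_i^\top b_\ell\|$. So under $P_{i-1/2}$,
$$\mathbb E\,\tilde\varphi(y)^{1/2}=\mathbb E\int\tilde\varphi^{3/2}\le C\,\mathbb Ea^{-1/2}\le Cr^{1/4}.$$
Unconditionally $y$ is still standard normal, so $\Pr(\varphi(y)<x)\le Cx$. Thus $\tilde\varphi(y)/\varphi(y)\le N^C$ outside probability $N^{-5}$. Multiplying over the nodes gives (5).

**Step 3: A censored protocol.** We now modify the protocol, and $f_{\ell,t}$ refers to the modified one. Let $G_\ell^\alpha(t)$ be the average of the function $f_{\ell,t}$ over node $\ell$'s input law under $P_\alpha$, given $\mathcal G_\infty$.

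There are $N$ phases. Put $\tau_0=0$. Phase $i$ ends at the first time $\tau_i\ge\tau_{i-1}$ at which
$$\max_\ell\big|G_\ell^i(t)/G_\ell^{i-1/2}(t)-1\big|>1/d,\tag{6}$$
or at $t_*$ if there is no such time. Call the phase *complete* if (6) occurs, and *void* if (6) already holds at $\tau_{i-1}$.

For $\tau_{i-1}\le t<\tau_i$, an input $z$ of node $\ell$ is *frozen* if $f_{\ell,t}(z)>AG_\ell^{i-1}(t)$. Unfrozen inputs follow the protocol of Step 1. A frozen input draws its bit from the average bit law of the unfrozen inputs, weighted by $f_{\ell,t}$ times the input law under $P_{i-1}$. After phase $N$ nothing is frozen.

The *$i$-extended protocol* is the variant that never leaves phase $i$. Its rules depend only on $\mathcal G_{i-1}$, and it agrees with the censored protocol up to $\tau_i$. We record three facts.

(P1) Under $P_\alpha$, given $\mathcal G_\infty$, the transcript $\Pi_t$ has probability $\prod_\ell G_\ell^\alpha(t)$. If $\tilde f_t$ is any product of transition probabilities for node $\ell$'s bits, then $\tilde f_t/G_\ell^\alpha(t)$ is a martingale with mean one.

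(P2) One step changes a ratio $G_\ell^\alpha/G_\ell^{\alpha'}$ by a factor in $1\pm\frac1{10d}$. So if phase $i$ is not void, every subproduct of $\prod_\ell G_\ell^i(\tau_i)/G_\ell^{i-1/2}(\tau_i)$ lies in $[\frac14,4]$. The full product is $dP_i/dP_{i-1/2}$ on $\sigma(\mathcal G_\infty,\Pi_{\tau_i})$.

(P3) One step of phase $i$ leaves $f_{\ell,t}(z)/G_\ell^{i-1}(t)$ unchanged if $z$ is frozen, and at most doubles it otherwise. By induction on the phases,
$$\sup_z\frac{f_{\ell,\tau_i}(z)}{G_\ell^i(\tau_i)}\le2AQ_{\ell,i},\qquad\text{where }Q_{\ell,i}=\max_{1\le k\le i}\prod_{j=k}^i\frac{G_\ell^{j-1}(\tau_j)}{G_\ell^j(\tau_j)}.$$

**Step 4: A phase reveals almost nothing about finer scales.** Let $\mathcal F_i=\sigma(\mathcal G_i,\Pi_{\tau_i})$. Let $\mathbb E_i$ average over $(g_j,V_j)_{j>i}$ with $\mathcal F_i$ fixed. Under $P_\alpha$ with $\alpha\le i$, this is the conditional expectation given $\mathcal F_i$. Let $S_{\ell,i}$ be the set of $b$ for which $(b,b^\top u)$ is frozen at some time in phase $i$.

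Let $\mathcal E_0$ be the sure event. Let $\mathcal E_i\in\mathcal F_i$ be the event that $\mathcal E_{i-1}$ holds, phase $i$ is not void, and for all $\ell$,
$$\text{(i) }Q_{\ell,i}\le N^6,\qquad\text{(ii) }\mathbb E_i\Big|\frac{G_\ell^\infty(\tau_i)}{G_\ell^i(\tau_i)}-1\Big|\le\chi,\qquad\text{(iii) }\mathbb E_i\,\nu(S_{\ell,i})\le vN^{-6}.$$
By Jensen's inequality, (ii) also holds with any $\alpha\ge i$ in place of $\infty$. So on $\mathcal E_i$, for every set $I$ of nodes,
$$\mathbb E_i\Big(1-\prod_{\ell\in I}G_\ell^\alpha(\tau_i)/G_\ell^i(\tau_i)\Big)_+\le d\chi.\tag{7}$$

We show that $P_i(\mathcal E_i)\ge P_{i-1}(\mathcal E_{i-1})-CN^{-4}$. If phase $i$ is void, then at time $\tau_{i-1}$ some ratio $G_\ell^i/G_\ell^{i-1}$ or $G_\ell^{i-1/2}/G_\ell^{i-1}$ differs from $1$ by more than $\frac1{3d}$. On $\mathcal E_{i-1}$ this has $P_{i-1}$-probability at most $6d^2\chi$. With (7) for $i-1$, we get
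$$P_i(\mathcal E_{i-1},\text{ not void})\ge P_{i-1}(\mathcal E_{i-1})-7d^2\chi.$$
It remains to check the three conditions.

- *Condition (i).* Each product in $Q_{\ell,i}$ equals $\tilde f/G_\ell^i(\tau_i)$, where $\tilde f=G_\ell^{k-1}(\tau_k)\prod_{k<j\le i}G_\ell^{j-1}(\tau_j)/G_\ell^{j-1}(\tau_{j-1})$. This $\tilde f$ is a product of transition probabilities. By (P1) and Markov's inequality, (i) fails with $P_i$-probability at most $N^{-4}$.

- *Condition (ii).* Run the $i$-extended protocol under $P_{i-1}$. Given $\mathcal G_{i-1}$, its transcript is independent of $(g_j)_{j\ge i}$. On $\mathcal E_{i-1}$, (P3) gives $f_{\ell,t_*}\le A'G_\ell^{i-1}(t_*)$. So by Lemma 4.2, the quantity $|G_\ell^\infty-G_\ell^i|/G_\ell^{i-1}$, restricted to $\mathcal E_{i-1}$, has mean at most $A'\sqrt\rho$ at time $t_*$. It is a submartingale, so the same bound holds at $\tau_i$. Hence the event that $\mathcal E_{i-1}$ and (i) hold while (ii) fails has $P_{i-1}$-probability at most $dN^6A'\sqrt\rho/\chi\le N^{-4}/\Gamma$.

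- *Condition (iii).* By (P1) and the maximal inequality, each $b$ lies in $S_{\ell,i}$ with $P_{i-1}$-probability at most $1/A$. So (iii) fails with $P_{i-1}$-probability at most $dN^6/(Av)\le N^{-4}/\Gamma$.

On non-void phases, (P2) and (5) turn the last two bounds into $P_i$-probabilities of at most $CN^{-4}$. This proves the recursion, and so $P_i(\mathcal E_i)\ge1-CN^{-3}$ for $i\le N$.

We conclude that, for all $\alpha\ge i$ and all $\ell$,
$$\mathrm{TV}(P_\alpha,P_i)\le CN^{-3}\quad\text{on }\sigma(\mathcal G_\infty,\Pi_{\tau_i})\ \text{ and on }\ \sigma(\mathcal F_i,b_\ell).\tag{8}$$
The first part follows from (7). For the second, let $\phi_{\ell,i}$ be the density of $b_\ell$ given $\mathcal F_i$ under $P_i$. On $\mathcal E_i$ we have $f_{\ell,\tau_i}\le A'G_\ell^i(\tau_i)$. Applying (7) to the other nodes shows that, on $\mathcal E_i$, the density of $P_\alpha$ with respect to $P_i|_{\mathcal F_i}\otimes\nu$ is at least $\phi_{\ell,i}-A'd\chi$.

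**Step 5: Censoring rarely matters.** By (iii) and (8), with $P_\infty$-probability at least $1-CN^{-2}$, all the sets $\bigcup_iS_{\ell,i}$ have measure at most $v$.

Attack the protocol of Step 1 as follows. Sample $\mathcal G_\infty$ given $u$, and compute the frozen sets along the observed transcript. For each node, accumulate the frozen $b$ in time order, as long as their total measure stays at most $v$.

Couple the two protocols until a true input is first frozen. If that ever happens, the attack succeeds, except with probability $CN^{-2}$. So the two transcripts differ with probability at most $0.03$. Under $P_\infty$, the censored protocol thus has accuracy at least $0.86$, and attacks based on $(\mathcal G_\infty,\Pi)$ succeed with probability at most $0.05$.

**Step 6: Every phase leaks.** Fix $i\le N$. If phase $i$ is not complete, then $\Pi_{\tau_i}$ is the whole transcript of the $i$-extended protocol. Under $P_{i-1/2}$, the angle $\theta_i$ is independent of that transcript and of the other auxiliary variables. It moves $u$ around a circle of radius $\rho^{i-1}\sqrt{1-\rho^2}\,\|V_i^\top g_i\|$. So the event that the phase is incomplete and $\hat u$ is accurate has $P_{i-1/2}$-probability at most $C\epsilon/\rho^{i-1}\le C\rho$. By (P2), (8) and Step 5, phase $i$ is complete with $P_i$-probability at least $0.85$.

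Let $\phi_\ell'=\mathbb E_{P_i}[\phi_{\ell,i}\mid\mathcal F_{i-1}]$, which is the density of $b_\ell$ given $\mathcal F_{i-1}$ under $P_i$. Let $\phi_\ell=\phi_\ell'\mathbf 1\{\phi_\ell'\le1/v\}$. The sets $\{\phi_\ell'>1/v\}$ form an attack. Consider its success on the first node with $\int\phi_\ell\,d\nu<1/2$. By (8) and Step 5, such a node exists with $P_i$-probability at most $0.1+CdN^{-3}$.

Under $P_{i-1}$, the frame $V_i$ is independent of $\mathcal F_{i-1}$. Let $\mathcal R$ be the event that all the $\phi_\ell$ satisfy the hypotheses of Lemma 4.3 with $V=V_i$. Lemma 4.4, Markov's inequality and (8) give $P_i(\mathcal R)\ge0.88$ for large $C_1$. Void phases have $P_i$-probability at most $CN^{-3}$, so (P2) gives
$$P_{i-1/2}(\mathcal R,\ \text{phase }i\text{ complete})\ge0.18.$$

Now run the $i$-extended protocol under $P_{i-1/2}$. Condition on $(\mathcal G_{i-1/2},\Pi_{\tau_{i-1}})$, which determines $\mathcal R$, and start the clock at $\tau_{i-1}$. Write $m_i(\theta)$ for $m_i$ with $\theta_i=\theta$. With $g$ standard Gaussian, put
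$$F_{\ell,t}(b,\theta)=\mathbb E_g\,f_{\ell,t}\big(b,\,b^\top(m_i(\theta)+\rho^ig)\big)\big/G_\ell^{i-1/2}(t).$$
This depends on $\theta$ only through $\cos(\theta-\beta(b))$, and $M_{\ell,t}=G_\ell^i(t)/G_\ell^{i-1/2}(t)$. By (P1) and (P2), Lemma 4.3 applies on $\mathcal R$. It gives $\mathbb E(\Lambda+\Delta)\ge c/(d^5D^2)$.

The term $\Delta$ is negligible. Indeed $\mathbb E|M_{\ell,0}-1|=2\mathbb E(1-M_{\ell,0})_+$, and $(1-x/y)_+\le2|x-1|+2|y-1|$ for $x,y>0$. So (8) and (ii), both for phase $i-1$, give $\mathbb E\Delta\le CdN^{-3}$.

At time $\tau_i$ and angle $\theta_i$ we have $F_\ell/M_\ell=\phi_{\ell,i}$. Using (P2) to pass from $P_{i-1/2}$ to $P_i$ in $\Lambda$, we obtain
$$\sum_\ell\mathbb E_{P_i}\int_{\{\phi_\ell'\le1/v\}}\Big(\sqrt{\phi_{\ell,i}}-\sqrt{\phi_\ell'}\Big)^2d\nu\ \ge\ \frac{c}{d^5D^2}.\tag{9}$$

**Step 7: The total is bounded.** Let $\psi(x)=x\log(1+\frac1{vx})$ and $\Psi(\phi)=\int\psi(\phi)\,d\nu$. The function $\psi$ is increasing, $\psi(0)=0$, and $\psi''(x)=-1/(x(1+vx)^2)$. So $0\le\Psi\le\psi(1)\le L+1$ on probability densities. For $0<x_0\le1/v$,
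$$\psi(x_0)+\psi'(x_0)(x-x_0)-\psi(x)\ge\tfrac1{36}(\sqrt x-\sqrt{x_0})^2.\tag{10}$$
For $x\le2x_0$ this follows from $|\psi''|\ge1/(18x_0)$. For larger $x$ it follows from the convexity of the left side. The left side is nonnegative for every $x_0>0$.

Put $\Theta_i=\sum_\ell\mathbb E_{P_i}\Psi(\phi_{\ell,i})$. Apply (10) with $x=\phi_{\ell,i}$ and $x_0=\phi_\ell'$. The linear term has mean zero, so (9) gives
$$\sum_\ell\mathbb E_{P_i}\Psi(\phi_\ell')-\Theta_i\ge c/(d^5D^2).$$
By (8), $\mathbb E_{P_i}\|\phi_\ell'-\phi_{\ell,i-1}\|_1\le CN^{-3}$. Subadditivity and Jensen's inequality give $|\Psi(\phi)-\Psi(\phi')|\le\psi(\|\phi-\phi'\|_1)$. Hence the sum above differs from $\Theta_{i-1}$ by at most $Cd\,\psi(N^{-3})\le C/N$.

Summing over $i\le N$ gives
$$d(L+1)\ge\Theta_0\ge cN/(d^5D^2)-C.$$
This is false when $C_2$ is large. ∎

## V. Proofs of the Lemmas

### A. Proof of Lemma 4.1

Let $a\ge r-s$ be the codimension of the span of $B$. Let $P_B$ and $P_B^\perp$ project onto this span and its orthogonal complement. Let $\varphi_k$ be the standard Gaussian density in dimension $k$.

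*1) Indicator functions.* Let $S$ be a set of inputs. Put $\Phi(g)=\nu\{B:(B,B^\top g)\in S\}$, $h=\varphi_r\Phi$ and $\mu=\int h$. Then $h(g)=\mathbb E_B[h_B(P_Bg)\varphi_a(P_B^\perp g)]$, where $h_B$ is $\varphi_{r-a}$ times an indicator. Its Fourier transform is $\hat h(\omega)=\mathbb E_B[\hat h_B(P_B\omega)e^{-\|P_B^\perp\omega\|^2/2}]$. By Cauchy–Schwarz,
$$|\hat h(\omega)|^2\le\kappa(\|\omega\|)\ \mathbb E_B\big[|\hat h_B(P_B\omega)|^2e^{-\|P_B^\perp\omega\|^2/2}\big],\qquad\kappa(\|\omega\|):=\mathbb E_Be^{-\|P_B^\perp\omega\|^2/2}.$$
The function $\kappa$ is decreasing. For $z\sim N(0,I_r)$ we have $\mathbb E\kappa(y\|z\|)=(1+y^2)^{-a/2}$ and $\Pr(\|z\|^2\le2r)\ge1/2$. Hence $\kappa(K)\le2(\sqrt{2r}/K)^a\le2^{1-r}\xi^5/A$.

Fix a Schwartz function on $\mathbb R$ whose Fourier transform takes values in $[0,1]$ and equals $1$ on $[-1,1]$. Convolve $h$ with it along the direction of $x$, at scale $1/K$. Call the result $h_0$, and put $h_1=h-h_0$. Then $\|h_0(\cdot+x)-h_0\|_1\le CK\|x\|\mu$. Also $\hat h_1$ vanishes on $\|\omega\|\le K$, and $|\hat h_1|\le|\hat h|$. Plancherel's identity and $h_B\le(2\pi)^{-(r-a)/2}$ give $\|h_1\|_2^2\le\kappa(K)(2\pi)^{-r/2}\mu$.

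Define $R_0$ by $e^{R_0^2/2}=2^r/\xi^2$. Then $\Pr(\|g\|>R_0)\le\xi$ and $R_0\le K$. Let $E=\{g:\|g\|\le R_0,\ \Phi(g)\ge\xi/A\}$. Its Lebesgue measure is at most $\mu(2\pi)^{r/2}2^rA/\xi^3$. By Cauchy–Schwarz,
$$\int_E\big(|h_1(g)|+|h_1(g+x)|\big)\,dg\le3\xi\mu.$$
On $E$ we have $\varphi_r(g)/\varphi_r(g+x)\ge1-R_0\|x\|$. Combining these bounds,
$$\int_E\varphi_r(g)\big(\Phi(g)-\Phi(g+x)\big)_+dg\le\big(3\xi+CK\|x\|\big)\mu.\tag{11}$$

*2) General messages.* For $y>0$, apply this to $S=\{f_o>y\}$, and write $\Phi_{o,y}$ and $\mu_{o,y}$. Then $G_o=\int_0^\infty\Phi_{o,y}\,dy$ and $\sum_o\int\mu_{o,y}\,dy=1$. Also $(1-w)G_o(g)=\int_0^{AG_o(g)}\Phi_{o,y}(g)\,dy$. Therefore
$$(1-w)G_o(g)-G_o(g+x)\le\xi G_o(g)+\int_{\{y:\ \Phi_{o,y}(g)\ge\xi/A\}}\big(\Phi_{o,y}(g)-\Phi_{o,y}(g+x)\big)_+dy.$$
Take positive parts, multiply by $\varphi_r(g)$, integrate over $\|g\|\le R_0$, sum over $o$, and use (11). The region $\|g\|>R_0$ adds at most $\xi$. ∎

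### B. Proof of Lemma 4.2

Expand $F(b,\cdot)$ in orthonormal Hermite polynomials, with coefficients $c_k(b)$. For $k\ge1$, the degree-$k$ component $X_k$ of $X$ satisfies
$$\|X_k\|^2=\mathbb E_{b,b'}\big[c_k(b)c_k(b')(b^\top b')^k\big]\le\mathbb Ec_k(b)^2\cdot\mathbb E|b^\top b'|^k\le k^{-1/2}\,\mathbb Ec_k(b)^2.$$
The last step holds because $|b^\top b'|$ is stochastically at most $|\cos\theta|$ for a uniform angle $\theta$. The quantity to be bounded is $\sum_k(1-(1-\rho^2)^k)\|X_k\|^2$. Now use $\min(1,k\rho^2)k^{-1/2}\le\rho$ and $\sum_kc_k(b)^2\le1$. ∎

### C. Proof of Lemma 4.3

*1) An inequality on the circle.* Fix $\lambda=\lambda_\ell$ and put $a_k=(1-|\hat\lambda(k)|^2)^{1/2}$. For independent $b,b'\sim\lambda$ we have $a_k^2=\frac12\mathbb E|1-e^{2\mathrm ik(\beta(b)-\beta(b'))}|^2$. Hence $a_{k+k'}\le a_k+a_{k'}$.

Let $0<x\le1/2$, and suppose that $m$ nonzero integers have $a_k\le x$. Put $j=\lfloor1/(2x)\rfloor$. The $j$-fold sumset of these integers and $0$ has more than $jm$ elements, and each has $|\hat\lambda(k)|^2\ge3/4$. Thus $m\le6Dx$. It follows that $a_k\ge1/(6D)$ for $k\ne0$, and that
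$$\sum_{k\ne0}|\hat\lambda(k)|^2/a_k^2\le4D+\sum_{m\ge1}(6D/m)^2\le CD^2.$$

For a real function $X$ on the circle with mean $\bar X$, put
$$\mathcal Q(X)=\iint\big(X(\theta)-X(\theta^b)\big)^2d\lambda\,d\theta,\qquad\tilde X(\theta)=\int X(\theta^b)\,d\lambda(b).$$
Fourier expansion gives $\mathcal Q(X)\ge2\sum_k|\hat X(k)|^2(1-|\hat\lambda(k)|)\ge\sum_ka_k^2|\hat X(k)|^2$. It also gives $|\tilde X-\bar X|\le\sum_{k\ne0}|\hat X(k)||\hat\lambda(k)|$. By Cauchy–Schwarz,
$$\operatorname{Var}X+\sup_\theta|\tilde X(\theta)-\bar X|^2\le CD^2\mathcal Q(X).\tag{12}$$

*2) A bound at a fixed time.* Let $H_t=\{\theta:\tau(\theta)\le t\}$, with measure $|H_t|$. Put
$$\bar J_t(\theta)=\sum_\ell\int\big(J_{\ell,t}(b,\theta)+J_{\ell,t}(b,\theta^b)\big)d\nu,\qquad W_t=\int\bar J_t\,d\theta+\sum_\ell\int_{H_t}(1+M_{\ell,t})\,d\theta.$$
Fix $\ell$. Take $X=\sqrt{M_{\ell,t}}$ off $H_t$ and $X=1$ on $H_t$, so that $|X-1|\le1/d$. If neither $\theta$ nor $\theta^b$ lies in $H_t$, the symmetry of $F$ gives
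$$\phi_\ell(b)\big(X(\theta)-X(\theta^b)\big)^2\le2J_{\ell,t}(b,\theta)+2J_{\ell,t}(b,\theta^b).$$
Hence $\mathcal Q(X)\le4\int\bar J_t\,d\theta+2|H_t|\le4W_t$.

The law of $2\beta$ under $\lambda$ has a density whose squared $L^2$ norm is at most $D$. So $\lambda(\theta^b\in H_t)\le\sqrt{D|H_t|}$. For $\theta\notin H_t$ this gives $|X(\theta)-\tilde X(\theta)|\le2\bar J_t(\theta)^{1/2}+\sqrt{DW_t}$.

Finally, $|\int X^2-1|\le W_t$, so $|\bar X-1|\le\operatorname{Var}X+W_t$. Put $h=c/(dD)^2$ with $c$ small. By (12), if $W_t\le h$, then
$$\Big|\sqrt{M_{\ell,t}(\theta)}-1\Big|\le2\bar J_t(\theta)^{1/2}+\frac1{10d}\qquad\text{for all }\ell\text{ and all }\theta\notin H_t.\tag{13}$$

*3) Stopping.* Let $\bar\tau$ be the first $t$ with $W_t>h$, or $t_*$ if there is none. Suppose that $\tau(\theta)=t+1\le\bar\tau$. By the bound on one step, some $\ell$ has $|\sqrt{M_{\ell,t}(\theta)}-1|\ge0.4/d$. Then (13) gives $\bar J_t(\theta)\ge c/d^2$.

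The map $(x,y)\mapsto(\sqrt x-\sqrt y)^2$ is convex, so $\bar J_t(\theta)$ is a submartingale. Also $\mathbb E\int\bar J_{t_*}d\theta=2\Lambda$. Doob's inequality and $|H_0|\le d\Delta$ give
$$\mathbb E|H_{\bar\tau}|\le d\Delta+Cd^2\Lambda.$$
By optional stopping between $\tau(\theta)$ and $\bar\tau$,
$$\mathbb E\sum_\ell\int_{H_{\bar\tau}}M_{\ell,\bar\tau}\,d\theta=\mathbb E\sum_\ell\int_{H_{\bar\tau}}M_{\ell,\tau(\theta)}\,d\theta\le\Delta+2d\,\mathbb E|H_{\bar\tau}|.$$
Thus $\mathbb EW_{\bar\tau}\le Cd^3(\Lambda+\Delta)$, and $\Pr(W_{\bar\tau}>h)\le Cd^5D^2(\Lambda+\Delta)$. Outside this event $\bar\tau=t_*$, so the bound on $\mathbb E|H_{\bar\tau}|$ finishes the proof. ∎

### D. Proof of Lemma 4.4

For $r=2$, the angle $2\beta$ has density at most $2/v$, and Parseval's identity suffices.

Let $r\ge3$, and let $b,b'\sim\lambda$ be independent. The normalized triangle kernel of width $x$ has nonnegative Fourier coefficients that tend to $1$ as $x\to0$. By Fatou's lemma,
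$$\mathbb E\,\mathcal D_V(\lambda)\le C\liminf_{x\to0}x^{-1}\Pr\big(|\sin(\beta(b)-\beta(b'))|\le x\big).$$
We have $|\sin(\beta(b)-\beta(b'))|\ge|\det V^\top[b,b']|$. Given $b,b'$, the right side has the law of $\sin\angle(b,b')\,|\det V_0|$, where $V_0$ is the top $2\times2$ block of $V$.

Write a Gaussian $r\times2$ matrix in polar form as $VS$. Then $S$ is independent of $V$, and $\Pr(\det S\le2r)\ge1/2$. The determinant of a Gaussian $2\times2$ matrix has the standard Laplace law. Hence $\Pr(|\det V_0|\le x)\le4rx$, and
$$\mathbb E\,\mathcal D_V(\lambda)\le Cr\,\mathbb E[1/\sin\angle(b,b')].$$
Under $\nu$, the squared sine is $\mathrm{Beta}(\frac{r-1}2,\frac12)$, so $\nu(\sin\angle\le x)\le x^{r-1}$. The last expectation is therefore at most $\int_0^\infty\min(1,2v^{-1}y^{1-r})\,dy\le2(2/v)^{1/(r-1)}$. ∎

## VI. Proving Theorem 2.2

### A. Concentration Bounds

Fix a small absolute constant $c_1$, and take the constant in $\delta$ much smaller than $c_1$. The following hold with probability at least $1-q^{-10}$.

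(G1) The rows of $U^\star$ and the columns of $B^\star$ have norm at most $R$. The singular values of $U^\star/\sqrt n$ and $B^\star/\sqrt q$ lie in $1\pm c_1$. Each row of $\Omega$ has at most $2pq$ entries, and each column at most $2pn$.

(G2) We have $|Z|_\Omega\ge0.9|Z|$ for every $Z$ of the form $DB^\star+U^\star E$.

(G3) Let the rows of $D$ and the columns of $E$ have norm at most $4R$, and let $e=(|D|^2+|E|^2)^{1/2}\le10^{-3}$. Then $\max(|DE|,|DE|_\Omega)\le10^{-3}e$.

(G4) We have $|X_0-X^\star|\le c_1$. For all $k$ and $t$, $\|g_{k,t}\|\le R_1$ and $|[h_{1,t},\dots,h_{q,t}]|_\Omega\le R_1$.

Here (G1) and the second part of (G4) are standard Gaussian and binomial tail bounds. The rest use the matrix Chernoff, Bernstein and Gaussian series inequalities [25].

For (G2), each matrix unit has a projection of squared norm at most $CR^2/n$ onto the stated subspace, so $np\ge CR^2\log q$ suffices. For (G3) we follow [22]. The 0–1 matrix of $\Omega$ is within $C\sqrt{pq\log q}$ of its mean in operator norm. Testing it against the vectors of squared row and column norms gives
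$$|DE|_\Omega^2\le|D|^2|E|^2+CR^2\sqrt{\log q/(np)}\,|D||E|.$$
For (G4), we have $\|Y_1/p-X^\star\|\le CR\sqrt{q\log q/p}+CR^2\log q/p$ and $\|X_0-X^\star\|_F\le2\sqrt{2r}\,\|Y_1/p-X^\star\|$.

### B. Accuracy

We show by induction that $\mathrm{SD}_F(\hat U_t,U^\star)\le\epsilon_t$. Write $\hat U_{t-1}=U^\star A_0+D_0$ with $\|A_0\|\le2$ and $|D_0|\le\epsilon_{t-1}$. For $t=1$ both terms are zero.

Then $Y_t=(U^\star\tilde B+W)_\Omega$, where $\tilde b_k=b_k^\star+\delta A_0g_{k,t}$. So the part of the mask inside the true span only changes the right factor. By (G1) and (G4), $\|\tilde b_k-b_k^\star\|\le c_1$ and $|W|_\Omega\le w:=w_t\le c_1$.

We first extend (G2) to $\tilde B$. Let $Z=D\tilde B+U^\star E$. We may assume $U^{\star\top}D=0$, so that $|D|\le2|Z|$. Both norms of $D(\tilde B-B^\star)$ are at most $2c_1|D|$. Hence
$$|Z|_\Omega\ge|Z|/2.\tag{14}$$

For an iterate $(U,B)$, let $A=(U^{\star\top}U^\star)^{-1}U^{\star\top}U$. Call the iterate *regular* if the singular values of $A$ and of $B/\sqrt q$ lie in $[2/3,3/2]$. In that case $(U',B')=(U^\star A,A^{-1}\tilde B)$ lies in $\mathcal K$. Put $(D,E)=(U-U',B-B')$ and $e=(|D|^2+|E|^2)^{1/2}$. The sum $UB-U^\star\tilde B=DB+U'E$ is orthogonal, so
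$$e\le2|UB-U^\star\tilde B|.\tag{15}$$

By (G4), the factors of $X_0$ have these singular values in $1\pm Cc_1$, and they have $e\le Cc_1$. Projection onto $\mathcal K$ does not increase the distance to $(U',B')$. So both statements hold for $(U_0,B_0)$.

Consider one step from a regular iterate to $(U^+,B^+)$. At the feasible point $(U',B')$ the residual is $W+DE$. So by (G3), the square root of the optimal objective is at most $w+e/10$. The step therefore has length at most $2e+20w$, and $(D^+,E^+)=(U^+-U',B^+-B')$ has norm at most $e'=3e+20w$.

Let $Z=D^+B'+U'E^+$. On $\Omega$, the residual at the minimizer equals
$$W-Z-D^+E^++(U^+-U)(B^+-B).$$
By (G3), $|Z|_\Omega\le2w+e/10+2\cdot10^{-3}e'$. If the new iterate is regular, (14) and (15) give
$$e^+\le4|Z|_\Omega+2\cdot10^{-3}e'\le e/2+10w.$$

The total length of the steps is thus at most $C(c_1+w\log(1/w))$. For small $c_1$, induction shows that all iterates are regular and that (G3) applies throughout. At the end $e\le21w$, so $\mathrm{SD}_F(\hat U_t,U^\star)\le42w\le\epsilon_t$.

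### C. Privacy

Give the attacker the unrounded messages. A subscript $k$ on an $n\times r$ matrix selects the rows in $\Omega_k$. Given $U^\star$, $\Omega$, $b_k^\star$ and the past, node $k$'s message is Gaussian with mean $U_k^\star b_k^\star$ and covariance
$$\Sigma_{k,t}=\delta^2\big(\hat U_{t-1,k}\hat U_{t-1,k}^\top+\epsilon_{t-1}^2I\big).$$
So the attacker's posterior for $b_k^\star$ is Gaussian with precision matrix $J_k=I+\sum_tU_k^{\star\top}\Sigma_{k,t}^{-1}U_k^\star$.

On the event of Sec. VI-A, write $U^\star=\hat U_{t-1}A_1+D_1$ with $\|A_1\|\le2$ and $|D_1|\le2\sqrt r\,\epsilon_{t-1}$. Then
$$\|\Sigma_{k,t}^{-1/2}U_k^\star\|\le\delta^{-1}\big(2+\|D_{1,k}\|_F/\epsilon_{t-1}\big),\qquad\frac1q\sum_k\|D_{1,k}\|_F^2\le2pn|D_1|^2.$$
By Markov's inequality, all but a fraction $\eta/4$ of the nodes have
$$\|J_k\|\le\sigma^{-2}:=CTnpr/(\eta\delta^2).$$

For such a node, the posterior is a mixture of translates of $N(0,\sigma^2I)$. Its density integrates to at most $(2\pi\sigma^2)^{-(r-1)/2}$ along any line. The unit sphere has area at most $3(2\pi)^{(r-1)/2}$. In polar coordinates, the posterior probability that $\|b_k^\star\|\le R$ and the node is exposed is therefore at most $3e^{-L}(R/\sigma)^{r-1}$.

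The expected fraction of exposed nodes is thus at most
$$q^{-10}+\eta/4+3e^{-L}(R/\sigma)^{r-1}.$$
This is at most $\eta$ for $L=(r-1)\log(R/\sigma)+\log(12/\eta)$. Substituting $\sigma$ and $\delta$ gives (3). ∎

## VII. Conclusions

For Gaussian factors and one column per node, we found the optimal leakage of federated LRMC as a function of the accuracy and the number of rounds. Near-optimal privacy requires nearly as many rounds as AltGDmin uses. With that many rounds, masking by the current subspace estimate reduces the leakage from $(r-1)\log(1/\epsilon)$ to $\frac{r-1}2\log\log(1/\epsilon)$, and no protocol does better to leading order.

Two questions remain open. One is the exact constant when $T$ is of order $T_0$. The other is whether the attacker's sets can always be taken to be spherical caps.
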